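# Sharp Gain Margins for Compositional Barrier Certificates of Stochastic Networks with Nonlinear Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much margin the cyclic small-gain condition needs in order to certify infinite-horizon safety of a discrete-time stochastic network. The gains are arbitrary $\mathcal K_\infty$ functions, and only the conditional means of the local certificates are bounded. We first consider a ring of $N\ge2$ subsystems without self-gains, whose gains are $p_i\gamma_i$ with $p_i\in(0,1)$ and $\gamma_N\circ\dots\circ\gamma_1\le\mathcal I_d$. Such gains certify safety for every choice of the $\gamma_i$ if and only if $p_1+\dots+p_N<1$. In that case we construct a control barrier certificate from concave rescalings of the sub-barrier certificates, with the best decay rate that such rescalings can guarantee. We then characterize all interconnection graphs on which constant margins suffice. For arbitrary graphs, self-gains included, we assume instead that the decay function of small-gain theory contracts the scale of every subsystem by a factor $p$. We prove that the critical factor is $(2+o(1))/N^2$, whereas $p<1/N$ suffices for linear scalings. The positive results allow noises that are dependent across subsystems, and all counterexamples have independent noises.

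## 1. Introduction

Barrier certificates bound the probability that a stochastic system enters an unsafe region without discretizing its state set [Kus67, PJP07]. They are hard to find in high dimension, so one would like to assemble them from certificates of subsystems. For deterministic networks, small-gain theory does this with no restriction on the shape of the gains: it suffices that the gains around each cycle compose to less than the identity [JTP94, DRW10, JL26]. A recent version for safety is given in [WLJ26].

For stochastic networks, sum-type conditions are available, but they are formulated for essentially linear gains [NSZ22]. To admit nonlinear gains, Anand, Lavaei and Zamani [ALZ21] propose the cyclic condition together with the certificate $\max_i\varrho_i^{-1}(\mathbb B_i)$, under the proviso that $\max_i\varrho_i^{-1}$ is concave. The same construction appears for simulation functions in [LSZ20]. Both case studies of [ALZ21] have linear gains, and it is natural to ask what nonlinear gains really cost. *By how much must arbitrary nonlinear gains be reduced before the cyclic small-gain condition certifies safety in the presence of noise?*

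There is a cost even in a loop of two subsystems. Each subsystem controls an expectation in its own units, and expectations do not commute with nonlinear changes of units. A signal can therefore decrease on average in every subsystem that it visits and still drift to infinity.

We give three answers.

1. For a ring without self-gains, reducing the $i$-th gain by a factor $p_i$ suffices for all nonlinearities exactly when $\sum_ip_i<1$ (Theorem 4.1). Thus the margins enter through their sum, whereas for linear gains only their product matters.
2. On a general graph, constant margins suffice exactly when this inequality holds on each cycle and every vertex on a cycle has a single outgoing edge (Theorem 4.4).
3. On every graph, it suffices that the decay function contracts the scales of *all* subsystems by a factor $p\le1/(5N^2)$. The critical factor over all networks of $N$ subsystems is asymptotically $2/N^2$ (Theorems 5.1 and 5.2, Corollary 5.3).

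The positive results need no concavity, smoothness or growth condition on the gains. The counterexample in Theorem 5.2 also shows that the composition theorem of [ALZ21] does not hold as stated (Remark 5.4). Theorem 5.1 is a replacement which keeps its max-form certificate, up to a monotone rescaling.

Exact mean-square small-gain conditions are known for linear systems with stochastic uncertainty; see the survey [SSD19]. In comparison, our gains are nonlinear, and we show that their compositions along cycles no longer determine safety. Small-gain and cascade criteria with nonlinear scalings are developed for Itô diffusions in [IN15, IN16], where the curvature of a scaling acts through the diffusion term. In comparison, we work in discrete time with first moments only, and obtain sharp constants that are uniform over the gains. That an expectation cannot be moved inside a maximum of certificates is noted, for switching systems, in [ADGR26, Remark 3]. The obstruction studied here is a different one, since it occurs in a ring, where each subsystem has a single input. Our counterexamples use the ratchet mechanism of Parrondo's games [PD04, EL09]. To our knowledge, the thresholds and the constructions that attain them are new.

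## 2. Discrete-Time Stochastic Control Systems

### 2.1. Notations

The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$. We write $\mathcal I_d$ for the identity, $\kappa^n$ for the $n$-fold composition of a function $\kappa$, $\mathbf 1\{\cdot\}$ for an indicator, and $s_+=\max\{s,0\}$. Inequalities between functions are pointwise, and strict ones are understood on $\mathbb R_{>0}$. Cycles in directed graphs are simple, and a self-loop is a cycle of length one.

### 2.2. Interconnected Systems

We consider $N$ subsystems with Borel state sets $X_i$ and measurable dynamics
$$x_i(k+1)=f_i\big(x_i(k),\nu_i(k),w_i(k),\varsigma_i(k)\big),\qquad k\in\mathbb N .$$
The internal input $w_i$ collects outputs $h_j(x_j)$ of other subsystems. The noise vectors $[\varsigma_1(k);\dots;\varsigma_N(k)]$ are i.i.d. in time, and their components may be dependent.

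Measurable local controllers $\nu_i=\nu_i(x_i)$ are fixed throughout. The closed loop is then a Markov chain on $X=\prod_iX_i$, which we call a *network*. Its law from $x$ is $\mathbb P_x$, and $x^+$ denotes the next state.

Given local initial and unsafe sets $X_{0_i},X_{u_i}\subseteq X_i$, we put
$$X_0=\prod_iX_{0_i},\qquad X_u=\{x\in X\mid x_i\in X_{u_i}\text{ for some }i\}.$$
The set $X_u$ contains the unsafe set $\prod_iX_{u_i}$ of [ALZ21], so our guarantees cover that set as well.

## 3. Control (Sub-)barrier Certificates

The next two definitions are adapted from [ALZ21].

**Definition 3.1.** A measurable function $\mathbb B:X\to\mathbb R_{\ge0}$ is a *control barrier certificate* (CBC) if there are constants $\beta>\eta\ge0$, $c\ge0$ and $\hat\kappa\in(0,1)$ such that $\mathbb B\le\eta$ on $X_0$, $\mathbb B\ge\beta$ on $X_u$, and
$$\mathbb E_x[\mathbb B(x^+)]\le\max\{\hat\kappa\,\mathbb B(x),c\},\qquad x\in X.\tag{3.1}$$

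**Definition 3.2.** Measurable functions $\mathbb B_i:X_i\to\mathbb R_{\ge0}$ are *control sub-barrier certificates* (CSBCs) with *gain matrix* $\Gamma=(\kappa_{ij})$, $\kappa_{ij}\in\mathcal K_\infty\cup\{0\}$, if there are constants $\eta_i,c_i\ge0$ and $\beta_i>0$ such that $\mathbb B_i\le\eta_i$ on $X_{0_i}$, $\mathbb B_i\ge\beta_i$ on $X_{u_i}$, and
$$\mathbb E_x[\mathbb B_i(x_i^+)]\le\max\Big\{\max_j\kappa_{ij}(\mathbb B_j(x_j)),\,c_i\Big\},\qquad x\in X.\tag{3.2}$$

The local conditions of [ALZ21] read $\mathbb B_i\ge\alpha_i(\|h_i\|^2)$ and $\mathbb E[\mathbb B_i(x_i^+)]\le\max\{\kappa_i(\mathbb B_i),\rho_i(\|w_i\|^2),c_i\}$, with the infinity norm. They give (3.2) with *self-gains* $\kappa_{ii}=\kappa_i$ and with $\kappa_{ij}=\rho_i\circ\alpha_j^{-1}$ for $j\ne i$.

Under (3.1), the process $\mathbb B(x(k))+c(T-k)$, $k\le T$, is a non-negative supermartingale. This gives the classical bound [Kus67]
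$$\mathbb P_x\Big\{\max_{k\le T}\mathbb B(x(k))\ge\beta\Big\}\le\frac{\mathbb B(x)+cT}{\beta},\tag{3.3}$$
which extends to the infinite horizon when $c=0$.

We now describe what the gains alone guarantee, regardless of the form of the global certificate.

**Definition 3.3.** For $\eta,\beta>0$, let
$$\Pi_\Gamma(\eta,\beta)=\sup\,\mathbb P_x\{\mathbb B_i(x_i(k))\ge\beta\text{ for some }i\text{ and }k\}.$$
The supremum is over all networks and functions $\mathbb B_i$ satisfying (3.2) with $c_i=0$, and all $x$ with $\max_i\mathbb B_i(x_i)\le\eta$.

The matrix $\Gamma$ is *safe* if $\Pi_\Gamma(\eta,\beta)\to0$ both as $\eta\to0$ for each $\beta$ and as $\beta\to\infty$ for each $\eta$. It is *void* if $\Pi_\Gamma\equiv1$.

No method that uses only a void gain matrix can give a nontrivial bound valid for all horizons, however far apart the levels $\eta$ and $\beta$ are.

## 4. Compositional Construction of CBC under Constant Margins

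### 4.1. Rings

Let $N\ge2$ and read indices modulo $N$. We consider gains
$$\kappa_{i,i-1}=p_i\gamma_i,\qquad p_i\in(0,1),\quad\gamma_i\in\mathcal K_\infty,\quad\gamma_N\circ\dots\circ\gamma_1\le\mathcal I_d.\tag{4.1}$$
The *ring matrix* has these entries and zeros elsewhere. It always satisfies the cyclic small-gain condition. Define
$$\theta=\min_{a\ge1}\ \frac1a\prod_{i=1}^N(1-p_i+p_ia).\tag{4.2}$$
The minimized function equals $1$ at $a=1$, has derivative $\sum_ip_i-1$ there, and tends to infinity with $a$. Hence, if $\sum_ip_i<1$, then $\theta<1$ and the minimum is attained at some $a>1$.

**Theorem 4.1.** *Let $N\ge2$ and $p_1,\dots,p_N\in(0,1)$.*

*(a) If $\sum_ip_i<1$, then for all $\gamma_i$ as in (4.1) there are concave functions $\phi_i\in\mathcal K_\infty$ with*
$$\phi_i(p_i\gamma_i(s))\le\theta^{1/N}\phi_{i-1}(s),\qquad s\ge0,\quad i=1,\dots,N,\tag{4.3}$$
*and the ring matrix is safe.*

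*(b) If $\sum_ip_i\ge1$, there are $\gamma_i$ as in (4.1) for which the ring matrix is void. If $\sum_ip_i>1$, it is realized by a network with independent noises and $c_i=0$ in which every $\mathbb B_i(x_i(k))$ tends to infinity almost surely.*

*(c) The factor $\theta^{1/N}$ in (a) cannot be replaced by a smaller number depending only on the $p_i$.*

All proofs are collected in the Appendix. The functions $\phi_i$ yield a CBC, and they leave room for self-gains and further couplings.

**Corollary 4.2.** *Let $\sum_ip_i<1$ and let $\phi_i$ be as in Theorem 4.1(a). Consider CSBCs whose gains satisfy (4.1) and $\phi_i\circ\kappa_{ij}\le\delta_{ij}\phi_j$ for $j\ne i-1$, where $\delta_{ij}\ge0$ and*
$$\mu:=\theta^{1/N}+\max_j\sum_{i\ne j+1}\delta_{ij}<1 .$$
*Then $\Gamma$ is safe, and for every $\hat\kappa\in(\mu,1)$ the function*
$$\mathbb B(x)=\sum_i\phi_i(\mathbb B_i(x_i))$$
*satisfies (3.1) with $c=\frac{\hat\kappa}{\hat\kappa-\mu}\sum_i\phi_i(c_i)$. It is a CBC whenever $\beta:=\min_i\phi_i(\beta_i)$ exceeds $\eta:=\sum_i\phi_i(\eta_i)$.*

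**Remark 4.3.** Self-gains can be checked without computing the $\phi_i$. Let
$$\ell_i=(p_i\gamma_i)\circ(p_{i-1}\gamma_{i-1})\circ\dots\circ(p_{i-N+1}\gamma_{i-N+1})$$
be the loop gain at subsystem $i$. By (4.3), $\phi_i\circ\ell_i\le\theta\phi_i$. Thus self-gains $\kappa_{ii}\le\ell_i^{\,n}$ may be added to the ring matrix as soon as $\theta^{1/N}+\theta^n<1$.

### 4.2. General Graphs

Let $G$ be a directed graph on $\{1,\dots,N\}$, possibly with self-loops. Call $(\gamma_{ij})$ *admissible* if $\gamma_{ij}\in\mathcal K_\infty$ for each edge $j\to i$, $\gamma_{ij}=0$ otherwise, and the composition along every cycle is at most $\mathcal I_d$.

**Theorem 4.4.** *Let $p_1,\dots,p_N\in(0,1)$. The matrix $(p_i\gamma_{ij})$ is safe for every admissible $(\gamma_{ij})$ if and only if*

*(i) every vertex lying on a cycle has exactly one outgoing edge, and*

*(ii) $\sum_{i\in C}p_i<1$ for every cycle $C$.*

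*If either condition fails, $(p_i\gamma_{ij})$ is void for some admissible $(\gamma_{ij})$.*

Condition (i) has a simple cause. A signal that decays geometrically on a cycle may decay very slowly in the units of a subsystem that it drives. This suggests the margin used in the next section.

## 5. Compositional Construction of CBC for Arbitrary Networks

Small-gain constructions start from scalings $\varrho_i$ and a decay function $\kappa<\mathcal I_d$ with $\varrho_i^{-1}\circ\kappa_{ij}\circ\varrho_j\le\kappa$ [Rüf10, DRW10]. The finite-horizon bound in [ALZ21] also asks that $\kappa$ be dominated by a linear contraction. We impose this in the units of every subsystem.

**Assumption 1.** There are $\varrho_1,\dots,\varrho_N,\kappa\in\mathcal K_\infty$ and $p\in(0,1)$ such that, for all $i,j$,
$$\kappa_{ij}\circ\varrho_j\le\varrho_i\circ\kappa,\qquad\varrho_i\circ\kappa\le p\,\varrho_i.\tag{5.1}$$

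The graph is arbitrary, and self-gains are allowed. If the $\varrho_i$ are linear and $c_i=0$, the mean of $\sum_i\varrho_i^{-1}(\mathbb B_i)$ is multiplied by at most $Np$ in each step, so $p<1/N$ implies safety. The next theorem treats arbitrary scalings.

**Theorem 5.1.** *Let $N\ge2$, and consider CSBCs whose gain matrix satisfies Assumption 1. Suppose that, for some $\epsilon\in(0,1)$,*
$$d:=(1-\epsilon)\Big(1-\frac{Np}{\epsilon^2}\Big)>0,\qquad\epsilon+\frac p{1-p}\Big(N+\frac{N^2}{2d}\Big)<1.\tag{5.2}$$
*This holds with $\epsilon=1/2$ whenever $p\le1/(5N^2)$. Then $\Gamma$ is safe.*

*More precisely, there are constants $a>1$ and $\hat\kappa\in(0,1)$, depending only on $N,p,\epsilon$, and a nondecreasing function $\psi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, positive on $\mathbb R_{>0}$ and satisfying $\psi\circ\kappa\le\psi/a$, such that*
$$\mathbb B(x)=\psi\Big(\max_i\varrho_i^{-1}(\mathbb B_i(x_i))\Big)$$
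*satisfies (3.1) with $c=\hat\kappa\,\psi\big(\kappa^{-1}(\max_i\varrho_i^{-1}(c_i))\big)$. It is a CBC whenever $\beta:=\psi(\min_i\varrho_i^{-1}(\beta_i))$ exceeds $\eta:=\psi(\max_i\varrho_i^{-1}(\eta_i))$.*

In particular, suppose that $c_i=0$ and $\max_i\varrho_i^{-1}(\eta_i)\le\kappa^n(\min_i\varrho_i^{-1}(\beta_i))$. By (3.3), the probability of ever reaching $X_u$ from $X_0$ is then at most $a^{-n}$.

The order $N^{-2}$ cannot be improved, even if all self-gains and all compositions along cycles are linear.

**Theorem 5.2.** *Suppose that $p\in(0,1)$ and*
$$D_N(p):=\sum_{l=1}^{N-1}\big(1-(1-p)^l\big)>1.\tag{5.3}$$
*Then there is a void $N\times N$ gain matrix that satisfies Assumption 1 with this $p$, and whose composition along every cycle of length $n$ equals $p^n\mathcal I_d$. It is realized by a network with independent noises and $c_i=0$ in which every $\mathbb B_i(x_i(k))$ tends to infinity almost surely, from every initial state.*

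**Corollary 5.3.** *Let $p_N^*$ be the supremum of those $p\in(0,1)$ for which every $N\times N$ gain matrix satisfying Assumption 1 with factor $p$ is safe. Then*
$$\frac2{N^2}\big(1-O(N^{-1/3})\big)\le p_N^*\le\frac2{N^2}\big(1+O(N^{-1})\big).$$
*The same bounds hold if Definition 3.3 is restricted to independent noises.*

**Remark 5.4.** The network of Theorem 5.2 satisfies the local conditions of [ALZ21], as checked at the end of its proof, and it satisfies the cyclic small-gain condition.

The concavity proviso of [ALZ21, Theorem 4.4] can always be met. Indeed, let $\chi=\max_j\varrho_j^{-1}$ and $\tilde\varrho_i=\varrho_i\circ\chi$. Then $\max_i\tilde\varrho_i^{-1}=\mathcal I_d$ and $\tilde\varrho_i^{-1}\circ\kappa_{ij}\circ\tilde\varrho_j\le\chi^{-1}\circ\kappa\circ\chi<\mathcal I_d$.

That theorem and [ALZ21, Corollary 3.5] would therefore give a small probability of reaching $\prod_i\{\mathbb B_i\ge\beta_i\}$ for large $\beta_i$, whereas this probability is one. The step that fails is the interchange of expectation and maximum in its proof.

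## 6. Case Studies

### 6.1. A Loop of Two Subsystems

Let $N=2$ and $p_1=p_2=p$. The threshold is $p=1/2$. Below it, (4.2) is minimized at $a=(1-p)/p$, and the optimal factor in (4.3) is $2\sqrt{p(1-p)}$.

For $p=0.1$ we have $\theta=0.36$ and $\theta^{1/2}+\theta=0.96$. By Remark 4.3, the loop is then safe for arbitrary nonlinearities, even if each subsystem has a self-gain as large as its loop gain.

For $p=0.55$, take $\delta_l\equiv0.04$ in the proof of Theorem 4.1(b). The two certificates resemble logarithmic quantizers with interlaced levels, rising alternately by the factors $25$ and $1.04$. A signal circulating in this loop performs a simple random walk with upward probability $0.51$, and so it diverges.

The margin must also be shared between the subsystems. For $p_1=\epsilon$ and $p_2=1-\epsilon$, Theorem 4.1(b) gives a void loop with $\kappa_{12}\circ\kappa_{21}\le\epsilon\,\mathcal I_d$, however small $\epsilon$ is.

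### 6.2. A Fully-Interconnected Network

Let $N=100$, the size of the Kuramoto network in [ALZ21]. For $p=9\times10^{-5}$ and $\epsilon=1/4$, we have $d=0.642$, and the left side of the second inequality in (5.2) is below $0.97$. For $p=2.04\times10^{-4}$, inequality (A.9) gives $D_{100}(p)>1.003$. Hence
$$9\times10^{-5}\le p_{100}^*\le2.04\times10^{-4}.$$
By contrast, the linear gains $\kappa_{ij}=p\,\mathcal I_d$ are safe for every $p<10^{-2}$. At $p=2.04\times10^{-4}$ we thus have a safe matrix and a void matrix with identical compositions along every cycle.

## 7. Discussion

We determined the exact constant margins under which the cyclic small-gain condition certifies stochastic safety for all nonlinear gains, together with the graphs on which such margins exist. For arbitrary networks under Assumption 1, we constructed a max-form certificate and showed that the critical contraction factor is asymptotically $2/N^2$. The exact value of $p_N^*$ for fixed $N$ remains open.

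These thresholds are worst cases over all gains and all noise laws compatible with (3.2). Certifying a large network with weaker contraction requires further information, such as the curvature of the gains, the graph, or higher moments of the noise.

## Appendix

For a nondecreasing function $g:\mathbb R_{>0}\to[0,1]$, define
$$\mathcal Hg(s)=\int_0^1g(s/u)\,du .$$
The concavity of this average is the elementary half of Khinchine's representation of monotone densities as mixtures of uniform ones [Fel71, Section V.9].

**Lemma A.1.** *The function $\mathcal Hg$ is nondecreasing and concave, $g\le\mathcal Hg\le1$, and for $p\in(0,1)$,*
$$\mathcal Hg(ps)\le p\,\mathcal Hg(s)+(1-p)g(s).\tag{A.1}$$

*Proof.* Monotonicity and the bounds are immediate. Write $g=\int_0^1\mathbf 1\{g>y\}\,dy$. Each nonempty set $\{g>y\}$ is a half-line with some left endpoint $t\ge0$. The operator $\mathcal H$ maps its indicator to the concave function $\min\{1,s/t\}$, read as $1$ if $t=0$. Hence $\mathcal Hg$ is concave.

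For (A.1), split $\int_0^1g(ps/u)\,du$ at $u=p$. The first part equals $p\,\mathcal Hg(s)$, and the integrand in the second is at most $g(s)$. ∎

**Proof (Theorem 4.1(a)).** By enlarging $\gamma_N$, we may assume that $\gamma_N\circ\dots\circ\gamma_1=\mathcal I_d$. Put $\varrho_i=\gamma_i\circ\dots\circ\gamma_1$, so that $\varrho_N=\mathcal I_d$ and $\varrho_i=\gamma_i\circ\varrho_{i-1}$ for all $i$ modulo $N$. Let $a>1$ attain (4.2), and set
$$z=a^{-1/N},\qquad\theta_i=z(1-p_i+p_ia).$$
Then $\prod_i\theta_i=\theta$.

*Step 1: a bounded range.* Fix $b>1$. The $N$-tuples of nondecreasing functions $\mathbb R_{>0}\to[0,1]$ form a complete space in the supremum metric. Map $(\phi_i)$ to $(\mathcal Hg_i)$, where
$$g_i(s)=\begin{cases}z\,\phi_{i-1}(\gamma_i^{-1}(s)),&s<\varrho_i(b),\\1,&s\ge\varrho_i(b).\end{cases}$$
This map is a contraction with constant $z$. Let $(\phi_i)$ be its fixed point. Each $\phi_i$ is concave by Lemma A.1, and $\phi_i(s)\ge\min\{1,s/\varrho_i(b)\}>0$.

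Write $\Phi_i=\phi_i\circ\varrho_i$. Since $\phi_i\ge g_i\ge z\,\phi_{i-1}\circ\gamma_i^{-1}$ everywhere, we have $\Phi_i\ge z\Phi_{i-1}$. Applying this along the other $N-1$ edges of the ring gives $\Phi_{i-1}\ge z^{N-1}\Phi_i$. Thus
$$z\,\Phi_{i-1}\le\Phi_i\le az\,\Phi_{i-1}.\tag{A.2}$$
For $0<r<b$ we have $g_i(\varrho_i(r))=z\Phi_{i-1}(r)$, so (A.1) and (A.2) yield
$$\phi_i(p_i\varrho_i(r))\le p_i\Phi_i(r)+(1-p_i)z\,\Phi_{i-1}(r)\le\theta_i\,\phi_{i-1}(\varrho_{i-1}(r)).\tag{A.3}$$

*Step 2: the limit $b\to\infty$.* Divide all the $\phi_i$ by $\phi_N(1)$, which preserves (A.2) and (A.3). The first inequality in (A.2), used around the ring, gives $\Phi_i(1)\in[1/a,a]$. Positivity, monotonicity and concavity then give
$$a^{-1}\min\{1,s/\varrho_i(1)\}\le\phi_i(s)\le a\max\{1,s/\varrho_i(1)\},$$
uniformly in $b$. By Helly's selection theorem, the $\phi_i$ converge pointwise along a sequence $b\to\infty$. The limits, again denoted by $\phi_i$, are finite, positive, nondecreasing and concave, and they satisfy (A.3) for all $r>0$. That is,
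$$\phi_i(p_i\gamma_i(s))\le\theta_i\,\phi_{i-1}(s),\qquad s>0 .$$

Composing these inequalities gives $\phi_i\circ\ell_i\le\theta\phi_i$, with $\ell_i\in\mathcal K_\infty$ as in Remark 4.3. Since $\theta<1$, letting $s\to0$ and $s\to\infty$ shows that $\phi_i(0+)=0$ and $\phi_i(\infty)=\infty$. An unbounded nondecreasing concave function on $\mathbb R_{>0}$ is continuous and strictly increasing. Hence $\phi_i\in\mathcal K_\infty$ once we set $\phi_i(0)=0$.

Finally, multiply $\phi_i$ by constants $\lambda_i>0$ with $\lambda_i\theta_i=\theta^{1/N}\lambda_{i-1}$. These equations are consistent around the ring because $\prod_i\theta_i=\theta$. This gives (4.3). Safety is the case $\delta_{ij}=0$ of the next proof. ∎

**Proof (Corollary 4.2).** Jensen's inequality and (3.2) give
$$\mathbb E_x[\phi_i(\mathbb B_i(x_i^+))]\le\sum_j\phi_i\big(\kappa_{ij}(\mathbb B_j(x_j))\big)+\phi_i(c_i).$$
Summing over $i$ yields $\mathbb E_x[\mathbb B(x^+)]\le\mu\mathbb B(x)+\bar c$, where $\bar c=\sum_i\phi_i(c_i)$. If $\bar c\le(\hat\kappa-\mu)\mathbb B(x)$, the right side is at most $\hat\kappa\,\mathbb B(x)$. Otherwise it is at most $\hat\kappa\bar c/(\hat\kappa-\mu)$. This proves (3.1), and the level conditions are immediate.

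By (3.3), $\Pi_\Gamma(\eta',\beta')\le\sum_i\phi_i(\eta')/\min_i\phi_i(\beta')$ for all $\eta',\beta'>0$. Hence $\Gamma$ is safe. ∎

**Proof (Theorem 4.1(b) and (c)).** Take numbers $\delta_l\in(0,\min_ip_i)$, $l\in\mathbb Z$, and let $X_i=-i+N\mathbb Z$. Choose increasing homeomorphisms $R_i:\mathbb R\to\mathbb R_{>0}$ with
$$R_i(l)=\delta_lR_i(l+1),\qquad R_i(l+N)=(1+\delta_l)R_i(l+1),\qquad l\in X_i .$$
They exist by linear interpolation, because $N\ge2$ and the prescribed ratio $R_i(l+N)/R_i(l)$ exceeds $2$. Set $\mathbb B_i=R_i$ and $\gamma_i=R_i\circ R_{i-1}^{-1}$, with $\gamma_i(0)=0$. The $\gamma_i$ compose to $\mathcal I_d$.

With independent noises uniform on $[0,1]$, define
$$x_i^+=l+N\,\mathbf 1\{\varsigma_i\le p_i-\delta_l\},\qquad l=x_{i-1}-1\in X_i .$$
Writing $q=p_i-\delta_l$, we obtain
$$\mathbb E_x[\mathbb B_i(x_i^+)]=\big((1-q)\delta_l+q(1+\delta_l)\big)R_i(x_{i-1})=p_i\gamma_i(\mathbb B_{i-1}(x_{i-1})).$$
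Thus (3.2) holds for the ring matrix with $c_i=0$. There are initial states at which all the $\mathbb B_i$ are arbitrarily small.

Each process $x_{j+k}(k)$, $k\in\mathbb N$, follows one signal around the ring, and these $N$ processes together contain all coordinates of $x(k)$. Let $Y_n=x_N(nN)$, which is a Markov chain on $N\mathbb Z$ with bounded increments.

*The case $\sum_ip_i>1$.* Take $\delta_l\equiv\delta$ with $\sum_i(p_i-\delta)>1$. Over successive rounds of $N$ steps, each process $x_{j+k}(k)$ has bounded i.i.d. increments with mean $N\big(\sum_i(p_i-\delta)-1\big)>0$. By the strong law of large numbers, all coordinates tend to infinity almost surely.

*The case $\sum_ip_i=1$.* Let $W(y)=y+e^y$, a strictly convex increasing homeomorphism of $\mathbb R$. If all $\delta_l$ in the transition rule were zero, the increments of $Y_n$ would be nondegenerate with mean zero. We would then have $\mathbb E[W(Y_1)\mid Y_0=y]>W(y)$ for every $y$.

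The transition law from $y$ depends only on the $\delta_l$ with $|l-y|\le N^2$, and it does so continuously. Each $\delta_l$ therefore affects only finitely many $y$. Hence we can choose all $\delta_l>0$ so small that the strict inequality persists for every $y$.

Stop $Y_n$ when it first exceeds a given level. The stopped process $W(Y_n)$ is a submartingale bounded above, so it has a finite limit almost surely. On the event that stopping never occurs, $Y_n$ is therefore eventually constant. This event has probability zero, because $Y_{n+1}=Y_n-N$ has conditional probability at least $\prod_i(1-p_i)$ at every $n$. Thus $\mathbb B_N$ exceeds every level almost surely, which completes (b).

*Part (c).* Let $\sum_ip_i<1$, $\delta_l\equiv\delta$ and $q_i=p_i-\delta$. Suppose that concave $\phi_i\in\mathcal K_\infty$ satisfy (4.3) for these gains with a factor $\lambda$ in place of $\theta^{1/N}$. Jensen's inequality gives $\mathbb E[\phi_N(R_N(Y_n))]\le\lambda^{nN}\phi_N(R_N(Y_0))$, and hence $\mathbb P\{Y_n\ge Y_0\}\le\lambda^{nN}$.

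We use Chernoff's theorem [Che52]: if $\xi_1,\xi_2,\dots$ are i.i.d. with finitely many values, negative mean and $\mathbb P\{\xi_1>0\}>0$, then
$$\mathbb P\{\xi_1+\dots+\xi_n\ge0\}^{1/n}\to\min_{a\ge1}\mathbb E[a^{\xi_1}].$$
Applied to $\xi_n=(Y_n-Y_{n-1})/N$, it gives
$$\lambda^N\ge\min_{a\ge1}\frac1a\prod_i(1-q_i+q_ia)\ge\theta\prod_i\frac{q_i}{p_i}.$$
A factor $\lambda$ valid for all gains must satisfy this for every small $\delta$, so $\lambda^N\ge\theta$. ∎

**Proof (Theorem 4.4).** *Sufficiency.* Under (i), the cycles are disjoint, have no chords, and no edge leaves them. The remaining vertices form an acyclic graph that receives no input from the cycles. By induction along this graph, (3.2) with $c_i=0$ forces their certificates to vanish almost surely at all times $k\ge N$.

On each cycle take the functions $\phi_i$ of Theorem 4.1(a), or $\phi_i=\mathcal I_d$ for a self-loop. From time $N$ on, the sum of $\phi_i(\mathbb B_i)$ over the vertices on cycles is a supermartingale.

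For the first $N$ steps, let $Z(k)=\max_i\mathbb B_i(x_i(k))$ and $\zeta=\max_{i,j}\gamma_{ij}$. For $K>0$, Markov's inequality gives $\mathbb P\{Z(k+1)>K\zeta(Z(k))\}\le N/K$. Put $\omega=(\mathcal I_d+K\zeta)^N\in\mathcal K_\infty$. If $Z(0)\le\eta$, then $\max_{k\le N}Z(k)\le\omega(\eta)$ outside an event of probability at most $N^2/K$. Whenever $\omega(\eta)<\beta$, it follows that
$$\Pi_\Gamma(\eta,\beta)\le\frac{N^2}K+\frac{\sum_i\phi_i(\omega(\eta))}{\min_i\phi_i(\beta)} .$$
Here $i$ runs over the vertices on cycles, and the last term is absent if there are none. Let $\eta\to0$ or $\beta\to\infty$, and then $K\to\infty$.

*Necessity.* For any $\varrho_i\in\mathcal K_\infty$, the choice $\gamma_{ij}=\varrho_i\circ\varrho_j^{-1}$ on the edges of $G$ is admissible. Subsystems not mentioned below have $\mathbb B_i\equiv0$ and $\varrho_i=\mathcal I_d$.

If (ii) fails, the offending cycle has length at least two. Place the network of Theorem 4.1(b) on it, with $\varrho_i=R_i\circ\log$ and $\varrho_i(0)=0$.

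If (i) fails at a vertex $j$, take a shortest cycle $C$ through $j$. An edge $j\to i$ not belonging to $C$ has $i\notin C$, since otherwise there would be a shorter cycle through $j$. Take $\varrho_l=\mathcal I_d$ on $C$ and $\varrho_i(s)=1/\log(1+1/s)$. On $C\cup\{i\}$, use states in $\mathbb R_{\ge0}$ and $\mathbb B_l(x_l)=x_l$.

Fix $\eta,\beta>0$ and let $p_*=\min_lp_l$. Start every vertex of $C$ at $\eta$, and let its next state be $p_*$ times the state of its predecessor. Then $x_j(k)=\eta p_*^k$. With $\varsigma_i$ uniform on $[0,1]$, put
$$x_i(0)=0,\qquad x_i^+=\beta\,\mathbf 1\{\varsigma_i\le p_i\varrho_i(x_j)/\beta\}.$$
Inequality (3.2) holds. The events $\{x_i(k+1)=\beta\}$ are independent and have probabilities of order $1/k$. By the second Borel–Cantelli lemma, one of them occurs almost surely. ∎

**Proof (Theorem 5.1).** Write $V(x)=\max_i\varrho_i^{-1}(\mathbb B_i(x_i))$ and $\Lambda=N+N^2/(2d)$.

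*Step 1: the levels.* For $r,t>0$, let
$$F(r,t)=\sum_i\frac{\varrho_i(\kappa(r))}{\varrho_i(t)} .$$
This function is continuous. It increases strictly from $0$ to $\infty$ in $r$, and decreases strictly from $\infty$ to $0$ in $t$. Hence the equations
$$t_0=1,\qquad F(t_n,t_{n-1})=\epsilon$$
determine a sequence $(t_n)_{n\in\mathbb Z}$.

Since $F(t,t)\le Np<\epsilon$, the sequence is strictly increasing and cannot converge to a point of $\mathbb R_{>0}$ in either direction. Thus $t_n\to0$ as $n\to-\infty$, and $t_n\to\infty$ as $n\to\infty$. Moreover, $F(t_n,\kappa(t_n))=N>\epsilon$, so
$$\kappa(t_n)<t_{n-1}.\tag{A.4}$$

*Step 2: a counting inequality.* We claim that, if $k\ge m$ and $\kappa(t_k)\le t_m$, then
$$S(m,k):=\sum_i\frac{\varrho_i(t_m)}{\varrho_i(t_k)}\le N-d\,(k-m).\tag{A.5}$$
Put
$$y_{il}=\frac{\varrho_i(t_m)}{\varrho_i(t_l)}\quad(m\le l\le k),\qquad v_{il}=\frac{\varrho_i(\kappa(t_l))}{\varrho_i(t_{l-1})}\quad(m<l\le k).$$
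For each $i$, the sequence $y_{il}$ decreases from $y_{im}=1$. The definition of the levels, the inequality $\kappa(t_l)\le t_m$, and (5.1) give, respectively,
$$\sum_iv_{il}=\epsilon,\qquad v_{il}\le y_{i,l-1},\qquad y_{il}\le\frac p{v_{il}}\,y_{i,l-1}.\tag{A.6}$$
Call the pair $(i,l)$ *large* if $v_{il}>p/\epsilon$. For a large pair, (A.6) yields
$$y_{i,l-1}-y_{il}\ge y_{i,l-1}\Big(1-\frac p{v_{il}}\Big)\ge v_{il}-p\ge v_{il}-\frac p\epsilon.\tag{A.7}$$

Let $I$ be the set of indices $i$ that occur in a large pair. Fix $i\in I$, let $(i,l_0)$ be its first large pair, and put $v=v_{il_0}\in(p/\epsilon,\epsilon]$. By (A.6),
$$y_{ik}\le y_{il_0}\le p/v<\epsilon .$$
Summing (A.7) over the later large pairs gives
$$\sum_{l=m+1}^k\Big(v_{il}-\frac p\epsilon\Big)_+\le v-\frac p\epsilon+y_{il_0}\le v+\frac pv-\frac p\epsilon\le\epsilon .$$
The last inequality holds because the convex function $v+p/v$ equals $\epsilon+p/\epsilon$ at both ends of $[p/\epsilon,\epsilon]$. For $i\notin I$, the sum on the left is zero.

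Adding over $i$ and using $\sum_iv_{il}=\epsilon$, we obtain
$$\epsilon\,|I|\ge(k-m)\Big(\epsilon-\frac{Np}\epsilon\Big).$$
Hence $S(m,k)=\sum_iy_{ik}\le N-(1-\epsilon)|I|\le N-d(k-m)$, which is (A.5).

*Step 3: summing over the levels.* Fix $n$, and split $\{k\ge n\}$ into consecutive blocks $J_0,J_1,\dots$ as follows. Let $m_0=n$, let $J_j=\{k\ge m_j\mid\kappa(t_k)\le t_{m_j}\}$, and let $m_{j+1}=1+\max J_j$. Each $J_j$ is an interval of integers containing $m_j$.

Since $S>0$, inequality (A.5) shows that $J_j$ has at most $M=\lceil N/d\rceil$ elements. It also shows that
$$\sum_{k\in J_j}S(m_j,k)\le\sum_{u\ge0}(N-du)_+\le\Lambda .$$
Next, $t_{m_j}<\kappa(t_{m_{j+1}})$, so (5.1) gives $\varrho_i(t_{m_j})\le p\,\varrho_i(t_{m_{j+1}})$. Consequently, for $k\in J_j$,
$$F(t_n,t_k)\le p^{j+1}S(m_j,k),\qquad k+1-n\le(j+1)M .$$
For any $a>1$ with $pa^M<1$, we conclude that
$$\sum_{k\ge n-1}a^{k+1-n}F(t_n,t_k)\le\epsilon+\Lambda\frac{pa^M}{1-pa^M}=:\sigma.\tag{A.8}$$
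By (5.2), we can fix $a>1$, depending only on $N,p,\epsilon$, for which $\sigma<1$.

*Step 4: the certificate.* Define $\psi(0)=0$ and $\psi(r)=a^n$ for $r\in(t_{n-1},t_n]$. By (A.4), $\psi\circ\kappa\le\psi/a$.

Let $r_c=\kappa^{-1}(\max_i\varrho_i^{-1}(c_i))$ and $r=\max\{V(x),r_c\}$. By (3.2) and (5.1),
$$\mathbb E_x[\mathbb B_i(x_i^+)]\le\varrho_i(\kappa(r))\quad\text{for all }i.$$
If $r=0$, then $V(x^+)=0$ almost surely. Otherwise $r\in(t_{n-1},t_n]$ for some $n$. Markov's inequality and the union bound then give $\mathbb P_x\{V(x^+)>t_k\}\le F(t_n,t_k)$ for every $k$. Also,
$$\psi(V(x^+))\le a^{n-1}+\sum_{k\ge n-1}(a^{k+1}-a^k)\,\mathbf 1\{V(x^+)>t_k\}.$$
Taking expectations and using (A.8), we get
$$\mathbb E_x[\mathbb B(x^+)]\le\hat\kappa\,\psi(r),\qquad\hat\kappa:=a^{-1}+(1-a^{-1})\sigma<1 .$$
Since $\psi(r)=\max\{\mathbb B(x),\psi(r_c)\}$, this is (3.1). The level conditions follow from the monotonicity of $\psi$.

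By (3.3), for all $\eta',\beta'>0$,
$$\Pi_\Gamma(\eta',\beta')\le\frac{\psi(\max_i\varrho_i^{-1}(\eta'))}{\psi(\min_i\varrho_i^{-1}(\beta'))}.$$
As $\psi(0+)=0$ and $\psi(\infty)=\infty$, the matrix $\Gamma$ is safe.

Finally, let $N\ge2$, $p\le1/(5N^2)$ and $\epsilon=1/2$. Then $d\ge3/10$, $\Lambda\le13N^2/6$ and $p/(1-p)\le4/(19N^2)$. The product of the last two bounds is $26/57<1/2$, so (5.2) holds. ∎

**Proof (Theorem 5.2).** Let $L$ be a large integer and $\delta=p^L$, so that $\delta<1/2$ and $(1+\delta)p<1$. Choose an increasing homeomorphism $R:\mathbb R\to\mathbb R_{>0}$ with
$$R(t-N)=pR(t)\quad(t\in\mathbb R),\qquad R(0)=(1+\delta)R(1-N).$$
It is obtained by interpolating the values $p<(1+\delta)^{-1}<1$ at the points $-N<1-N<0$, and extending by the first identity. Define
$$R_i(t)=R(t-i),\qquad\varrho_i(r)=R_i(\log r),\qquad\kappa(r)=e^{-N}r,\qquad\kappa_{ij}=\varrho_i\circ\kappa\circ\varrho_j^{-1},$$
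with $\varrho_i(0)=0$. Both inequalities in (5.1) are equalities. The composition along a cycle of length $n$ through $i$ is $\varrho_i\circ\kappa^n\circ\varrho_i^{-1}=p^n\mathcal I_d$.

Let $X_i=i+N\mathbb Z$ and $\mathbb B_i=R_i$. Given $x$, put $m=\max_jx_j$, and let $u_i$ be the unique point of $X_i$ in $\{m-N,\dots,m-1\}$. The subsystems move independently, as follows.

- The subsystem with $u_i=m-1$ moves to $u_i$ with probability $1-2\delta$.
- Every other subsystem moves to $u_i+N$ with probability $q=(1-2\delta)p$.
- With the remaining probability, subsystem $i$ moves to $u_i-LN$.

In each case, $\mathbb E_x[\mathbb B_i(x_i^+)]\le(1-2\delta)R_i(u_i)+\delta R_i(u_i)$. Moreover,
$$R_i(u_i)=(1+\delta)R_i(u_i+1-N)\le(1+\delta)R_i(m-N).$$
Therefore
$$\mathbb E_x[\mathbb B_i(x_i^+)]\le R_i(m-N)=\max_j\kappa_{ij}(\mathbb B_j(x_j)),$$
which is (3.2) with $c_i=0$.

The law of the increment $\Delta=m^+-m$ does not depend on $x$. The increments of $m$ are thus i.i.d., and they lie in $[-(L+1)N,N]$.

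Condition on the event that the subsystem with $u_i=m-1$ moves to $u_i$. Then $\Delta\ge-1$. The targets $u_i+N$ of the other subsystems are $m,\dots,m+N-2$. So, for $0\le j\le N-2$, the conditional probability of $\Delta\ge j$ is $1-(1-q)^{N-1-j}$. It follows that
$$\mathbb E[\Delta]\ge(1-2\delta)\big(D_N(q)-1\big)-2\delta(L+1)N .$$
As $L\to\infty$, the right side tends to $D_N(p)-1>0$. Fix $L$ for which it is positive.

By the strong law of large numbers, $m(k)\to\infty$ almost surely. Since $x_i(k+1)\ge m(k)-(L+1)N$, every $\mathbb B_i(x_i(k))$ tends to infinity. The initial values of the $\mathbb B_i$ can be arbitrarily small, so the gain matrix is void.

For Remark 5.4, use $e^{x_i/2}$ as both state and output of subsystem $i$. The local conditions of [ALZ21] then hold with $\alpha_i=\varrho_i$, $\rho_i=p\varrho_i$, $\kappa_i=p\,\mathcal I_d$ and $c_i=0$, and they produce exactly the gains $\kappa_{ij}$ above. ∎

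**Proof (Corollary 5.3).** For the lower bound, take $\epsilon=N^{-1/3}$ and $p=2\lambda/N^2$ with $0<\lambda\le1$. Then $d=1-O(N^{-1/3})$. The left side of the second inequality in (5.2) equals $\lambda+O(N^{-1/3})$, uniformly in $\lambda$. Theorem 5.1 therefore applies with $\lambda=1-CN^{-1/3}$, for a suitable absolute constant $C$ and all large $N$.

For the upper bound, summing the inequalities $1-(1-p)^l\ge lp-\binom l2p^2$ gives
$$D_N(p)\ge\binom N2p-\binom N3p^2.\tag{A.9}$$
For $p=2(1+3/N)/N^2$, the right side is $1+\frac4{3N}+O(N^{-2})$, so Theorem 5.2 applies for large $N$. Assumption 1 with factor $p$ implies Assumption 1 with any larger factor, and hence $p_N^*\le p$.

Theorem 5.1 allows any dependence between the noises, and Theorem 5.2 uses independent ones. Both bounds therefore hold in either setting. ∎
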